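# A short proof of the strong consistency of the smoothed AUC-type measure when the gold standard is continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the gold standard is continuous, the diagnostic power of a variable can be measured by averaging the area under the ROC curve (AUC) over the possible cutting points. Wang and Chang (2011) proved that a sigmoid-smoothed estimate of this measure is strongly consistent. We give a short proof that uses only the strong law of large numbers for Bernoulli trials and Fatou's lemma. A lower bound comes from counting case–control pairs in dyadic squares, and the upper bound follows by changing the sign of the variable. The proof needs no density for the variable or the gold standard, and the window width may tend to zero at any rate. The same argument gives consistency uniformly over linear combinations of variables.

*Keywords:* ROC curve, Area under curve, Gold standard, Strong consistency

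## 1. Introduction

The ROC curve and its AUC describe how well a variable separates diseased subjects from controls (Pepe, 2003). If the two groups are obtained by cutting a continuous gold standard, both summaries depend on where the cut is made. Obuchowski (2006) avoided this choice with a concordance-type index, while Wang and Chang (2011) integrated the AUC against a weight on the cutting points. To make their estimate differentiable, they replaced its step function by a sigmoid, following Ma and Huang (2005). Large-sample properties of this device were studied by Ma and Huang (2007) for two groups and by Maiti et al. (2019) for several groups.

The main theorem of Wang and Chang (2011), their Theorem 3.3, states that the smoothed estimate is strongly consistent. Their proof has four ingredients: the strong consistency of the unsmoothed estimate, the $L^1$ consistency of kernel density estimates (Nadaraya, 1989), an exponential inequality for the empirical distribution function, and a lemma on the uniform continuity of conditional densities.

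We know of no later proof of this theorem, but two shorter ones can be assembled from the literature. One quotes the uniform consistency of kernel distribution function estimates (Nadaraya, 1964; Chacón and Rodríguez-Casal, 2010). The other bounds the smoothing error by the fraction of nearly tied pairs, in the manner of Horowitz (1992), and quotes the strong law for U-statistics (Hoeffding, 1961). In both, the quoted theorem does most of the work.

In this paper, we prove the theorem without any of these results. The proportion of case–control pairs falling in a square is a product of two relative frequencies, and on a square lying strictly on the correct side of the diagonal the sigmoid tends to one. Fatou's lemma turns these two facts into a lower bound, and by symmetry a lower bound is enough.

The individual devices are classical. The partition into dyadic squares is a simple form of the decomposition of Whitney (1934). Applying the strong law to a countable family of sets is the idea of Varadarajan (1958), and passing from lower bounds on open sets to a limit is familiar from the portmanteau theorem (Billingsley, 1999, Section 2). Reduction of U-statistics to products of averages appears in Aaronson et al. (1996). Our contribution is to combine them so that the smoothing, the double sum and the integral over cutting points are handled in a single passage to the limit.

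Section 2 gives the definitions, the theorem and its complete proof. Section 3 treats linear combinations of variables, and Section 4 contains a discussion. The proof of the result of Section 3 is in Appendix A.

## 2. The AUC-type Measure and Its Smooth Estimate

We keep the notation of Wang and Chang (2011). Let $Y$ be a real-valued variable of interest and $Z$ the gold standard. The cutting points that produce two groups form the set
$$T=\{t:0<P(Z>t)<1\}.$$
For $t\in T$, let $Y_t^+$ and $Y_t^-$ be independent, with the conditional distributions of $Y$ given $Z>t$ and given $Z\le t$, respectively. For a probability density $f_c$ on $T$, the measure is
$$AUC_I=\int_T P(Y_t^+>Y_t^-)\,f_c(t)\,dt. \tag{1}$$

Given observations $(y_i,z_i)$, $i=1,\dots,n$, the cases and controls at $t$ are $S_1(t)=\{i:z_i>t\}$ and $S_0(t)=\{j:z_j\le t\}$, with sizes $n_1$ and $n_0$. With the sigmoid $S(u)=1/(1+e^{-u})$ and a window width $h=h_n>0$, the smooth estimate is
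$$\hat A_{Is}=\int_T\frac{1}{n_1n_0}\sum_{i\in S_1(t);\,j\in S_0(t)}S\!\left(\frac{y_i-y_j}{h}\right)f_c(t)\,dt. \tag{2}$$
Following their convention, the average over pairs is set to $1/2$ when a group is empty.

### 2.1. Strong Consistency of $\hat A_{Is}$

We use two standard facts.

- *Strong law for Bernoulli trials.* In independent repetitions, the relative frequency of an event converges almost surely to its probability.
- *Fatou's lemma.* For nonnegative measurable functions $g_n$ and any measure $\mu$, $\liminf\int g_n\,d\mu\ge\int\liminf g_n\,d\mu$.

**Theorem 2.1.** *Let $(y_i,z_i)$, $i\ge1$, be independent copies of $(Y,Z)$, where $Y$ and $Z$ have continuous distribution functions. Then for any probability density $f_c$ on $T$ and any window widths $h\to0$,*
$$\hat A_{Is}-AUC_I\to0\quad\text{almost surely as } n\to\infty .$$

**Proof of Theorem 2.1.** A dyadic interval is a set $[a2^{-m},(a+1)2^{-m})$ with integers $a$ and $m\ge0$. A dyadic square is a product of two dyadic intervals of equal length. Let $\hat P_t^+(I)$ and $\hat P_t^-(I)$ be the proportions of cases and of controls at $t$ whose $y$-value lies in $I$, taken as $0$ for an empty group.

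*Step 1: frequencies.* By the strong law, with probability one,
$$\frac{\#\{i\in S_1(t):y_i\in I\}}{n}\to P(Y\in I,\,Z>t),\qquad \frac{\#\{j\in S_0(t):y_j\in I\}}{n}\to P(Y\in I,\,Z\le t)$$
for the countably many pairs $(t,I)$ with $t$ rational and $I$ either dyadic or the whole line. The left sides are monotone in $t$ and the right sides are continuous in $t$, so squeezing between rationals gives the same limits for every real $t$. Dividing by the case $I=\mathbb R$, we obtain, on this one event,
$$\hat P_t^\pm(I)\to P(Y_t^\pm\in I)\quad\text{for all } t\in T\text{ and all dyadic } I. \tag{3}$$

*Step 2: lower bound.* Each point of the open half-plane $\{(y,y'):y>y'\}$ lies in a largest dyadic square whose closure is contained in the half-plane. Two dyadic squares are either nested or disjoint, so these largest squares form a countable partition $\{I_k\times J_k\}$ of the half-plane. On the $k$th square, $y-y'\ge d_k$ for some constant $d_k>0$.

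The proportion of case–control pairs $(y_i,y_j)$ in $I_k\times J_k$ is $\hat P_t^+(I_k)\hat P_t^-(J_k)$. Since $S$ is positive and increasing,
$$\hat A_{Is}\ \ge\ \int_T\sum_k S(d_k/h)\,\hat P_t^+(I_k)\,\hat P_t^-(J_k)\,f_c(t)\,dt. \tag{4}$$
For each $k$, $S(d_k/h)\to1$. Hence (3) and Fatou's lemma, applied to the sum and the integral together, give
$$\liminf_{n\to\infty}\hat A_{Is}\ \ge\ \int_T\sum_k P(Y_t^+\in I_k)\,P(Y_t^-\in J_k)\,f_c(t)\,dt=AUC_I. \tag{5}$$

*Step 3: upper bound.* Replace $Y$ by $-Y$. This turns $\hat A_{Is}$ into $1-\hat A_{Is}$, because $S(-u)=1-S(u)$. It turns $AUC_I$ into $1-AUC_I$, because $Y_t^+$ and $Y_t^-$ are independent and have no atoms, so that $P(Y_t^+=Y_t^-)=0$. Thus (5), applied to $-Y$, says that $\limsup\hat A_{Is}\le AUC_I$ almost surely. $\square$

**Remark 2.2.** Theorem 3.3 of Wang and Chang (2011) draws the same conclusion under the following assumptions: $Y$ and $Z$ have bounded positive densities; the density of $Y$ and the maps $y\mapsto P(Z\le z\mid Y=y)$ are uniformly continuous; and $h=O(n^{-\alpha})$ with $1/5<\alpha<1/2$. These imply that both distribution functions are continuous, that $T=\mathbb R$, and that $h\to0$. So Theorem 2.1 contains their theorem in full.

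**Remark 2.3.** The exceptional null set depends on neither $h$ nor $f_c$. The window width may therefore be chosen from the data, provided that it tends to zero almost surely. The weight may be estimated too, since replacing $f_c$ by a density $\hat f$ changes (2) by at most $\int|\hat f-f_c|$. The proof also applies to the unsmoothed estimate, in which $S(u/h)$ is replaced by $1$, $1/2$ or $0$ according as $u$ is positive, zero or negative.

## 3. Linear Combinations of Variables

Now let $\tilde X\in\mathbb R^p$ be a vector of variables, with $p$ fixed. Write $AUC_I(l)$ and $\hat A_{Is}(l,h)$ for (1) and (2) with $Y=l^T\tilde X$. For a fixed $l$, Theorem 2.1 gives Theorem 3.4 of Wang and Chang (2011).

In practice $l$ is chosen by maximizing $\hat A_{Is}(l,h)$, with the coefficient of an anchor variable fixed by $|l_1|=1$. This calls for convergence that is uniform in $l$, which the same three steps provide.

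**Theorem 3.1.** *Let $(\tilde x_i,z_i)$, $i\ge1$, be independent copies of $(\tilde X,Z)$. Suppose that $Z$ and every $l^T\tilde X$ with $l\ne0$ have continuous distribution functions. Then for any probability density $f_c$ on $T$ and any window widths $h\to0$,*
$$\sup_{\|l\|\ge1}\big|\hat A_{Is}(l,h)-AUC_I(l)\big|\to0\quad\text{almost surely as } n\to\infty. \tag{6}$$

(See Appendix A for the proof.)

**Remark 3.2.** Suppose that $\hat l$ maximizes $\hat A_{Is}(l,h)$ over $\{l:|l_1|=1\}$ up to an error $\epsilon_n\to0$. Then $AUC_I(\hat l)$ falls short of $\sup_{|l_1|=1}AUC_I(l)$ by at most $\epsilon_n$ plus twice the supremum in (6), and so converges to it almost surely. Whether a particular gradient algorithm finds such an $\hat l$ is a separate question, which we do not address.

## 4. Conclusion and Discussion

We have derived the strong consistency of $\hat A_{Is}$ from the convergence of relative frequencies and the single inequality (4). The smoothed estimate is never compared with the unsmoothed one. Consequently no smoothing error has to be bounded, and neither the Glivenko–Cantelli theorem nor a limit theorem for U-statistics or kernel estimates is needed.

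The argument also explains why the original regularity conditions can be dropped. The uniform continuity assumptions and the restriction $\alpha<1/2$ serve to make a kernel density estimate consistent. In (4), the window width enters only through the factors $S(d_k/h)$, which tend to one however quickly or slowly $h$ tends to zero. Like the original theorem, our result gives no rate of convergence.

## Appendix A: Proof of Uniform Strong Consistency of $\hat A_{Is}(l,h)$

**Proof of Theorem 3.1.** Define $\tilde X_t^\pm$ and $\hat P_t^\pm$ as in Section 2, with $\tilde X$ in place of $Y$. Step 1 applies unchanged to the countably many dyadic cubes of $\mathbb R^p$. Fix a sample path on which $\hat P_t^\pm(I)\to P(\tilde X_t^\pm\in I)$ for all $t\in T$ and all dyadic cubes $I$.

Suppose that (6) fails on this path. Then there are $\epsilon>0$ and, along a subsequence, vectors $l_n$ with $\|l_n\|\ge1$ at which the difference in (6) exceeds $\epsilon$. Put $u_n=l_n/\|l_n\|$ and $b_n=h_n/\|l_n\|$, so that $b_n\to0$. By rescaling,
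$$\big|\hat A_{Is}(u_n,b_n)-AUC_I(u_n)\big|>\epsilon. \tag{7}$$
Passing to a further subsequence, we may assume that $u_n$ converges to a unit vector $u$. For each $t\in T$ we have $u^T(\tilde X_t^+-\tilde X_t^-)\ne0$ almost surely, so bounded convergence gives $AUC_I(u_n)\to AUC_I(u)$.

As in Step 2, partition the open half-space $\{(x,x')\in\mathbb R^{2p}:u^T(x-x')>0\}$ into dyadic cubes $I_k\times J_k$ whose closures it contains. Let $d_{kn}$ be the infimum of $u_n^T(x-x')$ over the $k$th cube. The cube is bounded, so $d_{kn}$ tends to the infimum of $u^T(x-x')$ over it, which is positive. Hence $S(d_{kn}/b_n)\to1$ for each $k$.

Inequality (4) holds for $\hat A_{Is}(u_n,b_n)$ with $S(d_{kn}/b_n)$ in place of $S(d_k/h)$, and Fatou's lemma gives
$$\liminf\hat A_{Is}(u_n,b_n)\ge AUC_I(u).$$
Applying this to $-u_n\to-u$ gives $\limsup\hat A_{Is}(u_n,b_n)\le AUC_I(u)$, as in Step 3. Both terms in (7) therefore tend to $AUC_I(u)$, a contradiction. $\square$
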